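# A proof of the optimal trade-off between critics and imitation in Wasserstein inverse reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert solves multi-objective optimization problems with $d$ objectives, arbitrary compact feasible sets and a uniformly random weight. A learner may evaluate $Q$ adaptively chosen 1-Lipschitz critics on noisy demonstrations, each with accuracy $\tau$. We prove that the optimal Wasserstein imitation error is, up to a logarithmic factor,

$$\min\Big\{1,\ \tau+\sqrt{d\tau}\,\Big(1+\frac d{\log Q}\Big)^{1/4}Q^{-1/d}\Big\}.$$

The linear critics of Wasserstein inverse reinforcement learning (WIRL) attain this error until $Q$ is exponential in $d$. Beyond that point, a knockout among runs of WIRL attains it.

We also prove that WIRL is optimal, up to a logarithmic factor, among all learners that read the demonstrations freely and call a black-box solver polynomially often. Both lower bounds are unconditional.

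## 1 Introduction

Many planning tasks are automated by giving a solver a weighted sum of objectives. Good weights are hard to choose by hand, so one would like to learn them from records of an expert's decisions. This is the aim of inverse reinforcement learning [AN04] and of inverse optimization.

Wasserstein inverse reinforcement learning (WIRL) starts from the Wasserstein distance between the trajectories of the expert and those of the learner. This distance is a supremum over all 1-Lipschitz critics. WIRL keeps only the linear critics and so obtains a convex loss. Kitaoka and Eto [KE23a] proved that the projected subgradient method minimizes this loss. They treated the passage to linear critics as a rough replacement, and asked whether the learner imitates the expert.

Imitation has since been proved for exact demonstrations [KE23b, Kit24, FMSM26]. For noisy demonstrations, consistency is known for an estimator that is NP-hard to compute [ASS18], and rates are known for special feasible sets [LWCM25]. These results do not tell us what is lost by discarding the nonlinear critics, or how many are needed to recover the loss.

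In this paper, we answer both questions without assuming convexity, curvature, a margin or identifiability. With noise level $\sigma$, the accuracy that $N$ demonstrations give for $Q$ critics is about $\sigma\sqrt{(\log Q)/N}$. At that accuracy, our result says that error $\varepsilon$ takes

$$N\approx\frac{\sigma^2d}{\varepsilon^2}+\frac{\sigma^2d^3}{\varepsilon^4}\,Q^{-4/d}$$

demonstrations, up to logarithmic factors. Thus linear critics cost a factor $d^2/\varepsilon^2$, and no subexponential number of other critics recovers it.

In §2, we recall WIRL. In §3, we define learning from critics. In §4, we prove the upper bound, and in §5 the matching lower bound. In §6, we prove the lower bound for learners with a black-box solver. In §7, we give examples on the distribution of the weight, and in §8 we discuss earlier work.

## 2 Wasserstein inverse reinforcement learning

We write $|\cdot|$ for the Euclidean norm and $B^d$ for the closed unit ball. The letters $c,C$ denote positive absolute constants. All maps are assumed measurable.

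**Definition 2.1.** An *instance* consists of a distribution of states $s$, non-empty compact sets $A(s)\subset B^d$, and a *solver*

$$a(\phi,s)\in\operatorname*{arg\,max}_{a\in A(s)}\phi^\top a .$$

In the notation of [KE23a], $A(s)=h(X(s))$ is the set of attainable vectors of objectives. A *policy* is a map $\pi$ from states to $\mathbb R^d$. We set $\pi_\phi=a(\phi,\cdot)$. The expert follows $\pi_{\phi_0}$.

**Definition 2.2.** A *critic* is a function $r(s,a)$ that is 1-Lipschitz in $a\in\mathbb R^d$ for each $s$, with $r(\cdot,0)$ bounded. The distance between two policies is

$$W(\pi,\pi')=\sup_r\mathbb E_s\big[r(s,\pi(s))-r(s,\pi'(s))\big]=\mathbb E_s|\pi(s)-\pi'(s)|. \tag{2.1}$$

The supremum is attained by the *separating critic* $r(s,a)=\theta(s)^\top a$, where $\theta(s)$ is the unit vector along $\pi(s)-\pi'(s)$, or zero if these points coincide.

The quantity (2.1) bounds the Wasserstein distance between the distributions of trajectories for any metric on the states. For feasible policies, the two agree when distinct states are at distance at least 2.

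WIRL uses only the *linear critics* $\theta^\top a$, where $\theta$ does not depend on $s$. Put $\mu(\phi)=\mathbb E_s\,a(\phi,s)$ and $\mu_0=\mu(\phi_0)$. The loss of WIRL and the regret are

$$F(\phi)=\phi^\top(\mu(\phi)-\mu_0)\ge0,\qquad \operatorname{Reg}(\phi)=\phi_0^\top(\mu_0-\mu(\phi))\ge0 .$$

## 3 Learning from critics for multi-objective optimization

We fix an instance and then draw $\phi_0$ uniformly from the unit sphere. Example 7.2 shows that some such genericity is necessary. A *demonstration* is a pair $(s,y)$, where $s$ is a random state and

$$y=a(\phi_0,s)+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_d)\text{ independent}.$$

**Definition 3.1.** A *$\tau$-oracle* answers a critic $r$ with a number within $\tau$ of $\mathbb E[r(s,y)\mid\phi_0]$. A *$Q$-critic learner* knows the instance, submits at most $Q$ critics adaptively, and returns a policy $\hat\pi$. Its computation and its use of the solver are unlimited. Both the learner and the oracle may be randomized. We set

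$$\mathcal E(d,\tau,Q)=\sup_{\text{instance}}\ \inf_{\text{learner}}\ \sup_{\tau\text{-oracle}}\ \mathbb E\,W(\hat\pi,\pi_{\phi_0}).$$

This is the statistical query model [Kea98] with Lipschitz queries. WIRL reads the demonstrations only through their mean, so it is a $d$-critic learner. We shall compare $\mathcal E$ with

$$\Psi(d,\tau,Q)=\min\big\{1,\ \tau+\sqrt{d\tau\kappa}\;Q^{-1/d}\big\},\qquad \kappa=\sqrt{1+d/\log Q}.$$

## 4 A proof of the imitation theorem

We first show that regret controls the Wasserstein distance.

**Proposition 4.1.** Let $\psi$ be a random weight, which may depend on $\phi_0$ in any way. Then

$$\mathbb E\,W(\pi_\psi,\pi_{\phi_0})\le\sqrt{2\pi d\;\mathbb E\operatorname{Reg}(\psi)} .$$

*Proof.* Multiply $\phi_0$ by an independent radius, of mean at most $\sqrt d$, to obtain a standard Gaussian vector $g$. Let $g'$ be an independent standard Gaussian vector. Fix $s$ and put

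$$H(\phi)=\max_{a\in A(s)}\phi^\top a,\qquad w=\mathbb EH(g)\in[0,\sqrt d],\qquad \Delta=a(\psi,s)-a(\phi_0,s).$$

For $t>0$, bound $H(g+tg')$ from below by using the action $a(\psi,s)$ if $g'^\top\Delta>0$, and $a(\phi_0,s)$ otherwise. Taking expectations gives

$$\sqrt{1+t^2}\,w\ \ge\ w+\tfrac12\mathbb E\,g^\top\Delta+\frac t{\sqrt{2\pi}}\mathbb E|\Delta| .$$

Use $\sqrt{1+t^2}\le1+t^2/2$ and average over $s$. We obtain

$$\mathbb E\,W(\pi_\psi,\pi_{\phi_0})\le\sqrt{\pi d/2}\,\big(t+\mathbb E\operatorname{Reg}(\psi)/t\big).$$

Optimizing over $t$ proves the claim. ∎

Let $\Phi\subset B^d$ be a closed convex set containing $\phi_0$. Until §7 we take $\Phi=B^d$.

> **Algorithm 1** (WIRL with target $u\in\mathbb R^d$ and decay $\rho\ge0$)
>
> 1. Choose $\phi_1\in\Phi$. Set $G=1+\rho+|u|$ and $\alpha=2/(G\sqrt K)$.
> 2. For $k=1,\dots,K-1$, draw a fresh state $s_k$ and set $\phi_{k+1}=\operatorname{Proj}_\Phi\big(\phi_k-\alpha(a(\phi_k,s_k)+\rho\phi_k-u)\big)$.
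> 3. Return a uniformly chosen iterate $\psi\in\{\phi_1,\dots,\phi_K\}$.

When $\rho=0$ and $u$ is the mean of the demonstrations, this is the update of [KE23a] with one state per step.

**Lemma 4.2.** Fix $\phi_0$ and $u$, and put $E=|u-\mu_0-\rho\phi_0|$. Then

$$\mathbb E\operatorname{Reg}(\psi)\le\max_{0\le t\le2}(Et-\rho t^2)+2G/\sqrt K .$$

The maximum is at most $2E$. If $\rho>0$, it is also at most $E^2/(4\rho)$.

*Proof.* Let $g_k=a(\phi_k,s_k)+\rho\phi_k-u$ for $k\le K$, so that $|g_k|\le G$. Telescoping $|\phi_k-\phi_0|^2$ gives

$$\frac1K\sum_{k}(\phi_k-\phi_0)^\top g_k\le\frac2{\alpha K}+\frac{\alpha G^2}2=\frac{2G}{\sqrt K}.$$

Given $\phi_k$, the expectation of the $k$-th summand is

$$F(\phi_k)+\operatorname{Reg}(\phi_k)+\rho|\phi_k-\phi_0|^2-(\phi_k-\phi_0)^\top(u-\mu_0-\rho\phi_0).$$

Since $F\ge0$ and $|\phi_k-\phi_0|\le2$, the claim follows. ∎

**Proposition 4.3.** Let $\sigma\ge1$. Run Algorithm 1 with $\rho=0$, $K=N$, and $u$ the mean of $N$ observed actions. Then

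$$\mathbb E\,W(\pi_\psi,\pi_{\phi_0})\le8\,(\sigma^2d^3/N)^{1/4}.$$

Training and one prediction use $N$ solver calls.

*Proof.* We have $G\le2+E$ and $\mathbb EE\le\sqrt{(1+\sigma^2d)/N}$. Lemma 4.2 gives $\mathbb E\operatorname{Reg}(\psi)\le10\sigma\sqrt{d/N}$. Apply Proposition 4.1. ∎

Nonlinear critics enter through the following *knockout*, adapted from [MS08]. Given finitely many policies, take two survivors at maximal distance and submit their separating critic $r$. Discard the one whose value $\mathbb E_s\,r(s,\pi(s))$ is farther from the answer. Repeat until one policy $\hat\pi$ remains.

**Lemma 4.4.** Every candidate $\pi$ satisfies $W(\hat\pi,\pi_{\phi_0})\le3W(\pi,\pi_{\phi_0})+2\tau$.

*Proof.* Suppose that $\pi$ is discarded against a policy at distance $D$. Their values differ by $D$, so the value of $\pi$ is at least $D/2$ from the answer. A separating critic is linear in the action, so noise does not change its mean. Hence $D/2\le W(\pi,\pi_{\phi_0})+\tau$. By maximality, $W(\hat\pi,\pi)\le D$. The triangle inequality finishes the proof. ∎

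**Theorem 4.5.** For $d\ge5$, $Q\ge d^2$, $\tau>0$ and $\sigma\ge0$,

$$\mathcal E(d,\tau,Q)\le C\,\Psi(d,\tau,Q).$$

The learner returns a policy of the form $\pi_\psi$. If $Q\le25^d$, it uses only linear critics.

*Proof.* Let $j=\min\{d,\lfloor\log_5\sqrt Q\rfloor\}$. Split the coordinates into $\lceil d/j\rceil$ blocks of size at most $j$. For each block, submit the linear critics given by a $1/2$-net of its unit sphere, with at most $5^j$ points. This uses at most $d\sqrt Q\le Q$ critics. Choose $\hat\mu$ that agrees with all answers within $\tau$. On each block, $\hat\mu-\mu_0$ has norm at most $4\tau$, so

$$|\hat\mu-\mu_0|\le4\tau\sqrt{\lceil d/j\rceil}\le C\tau\kappa .$$

Suppose $Q\le25^d$. Run Algorithm 1 with $u=\hat\mu$, $\rho=0$ and $K$ large. By Lemma 4.2 and Proposition 4.1, the expected error is at most $C\sqrt{d\tau\kappa}$. This suffices because $Q^{-1/d}\ge1/25$.

Suppose $Q>25^d$. Then $j=d$, we have used at most $Q/2$ critics, and $|\hat\mu-\mu_0|\le\rho:=4\tau$. Put $\eta=16Q^{-1/d}$. The ball of radius $2\rho$ about $\hat\mu$ contains $\mu_0+\rho\phi_0$. It has an $\eta\rho$-net of size at most $(1+4/\eta)^d\le Q/2$.

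Run Algorithm 1 with decay $\rho$ for each target in this net, and apply the knockout to the resulting policies. For the target nearest to $\mu_0+\rho\phi_0$, Lemma 4.2 with $K$ large gives expected regret at most $2\eta^2\tau$. By Proposition 4.1 and Lemma 4.4, the winner has expected error at most $3\eta\sqrt{4\pi d\tau}+2\tau$.

In both cases the error is also at most 2. ∎

**Remark 4.6.** Let $\sigma\ge1$. The oracle can be implemented with $N$ demonstrations. Use half of them for the linear critics. Use the other half for the knockout, whose critics belong to a family of size at most $Q^2$ that is independent of this half.

Each variable $\theta(s)^\top y$ is sub-Gaussian with variance proxy $1+\sigma^2$. So, with probability at least $1-1/N$, all answers are valid for $\tau=C\sigma\sqrt{\log(QN)/N}$. Taking $Q=(dN)^d$ gives expected error

$$C\sigma\sqrt{d\log(dN)/N}. \tag{4.1}$$

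## 5 A proof of the optimality theorem

We build an instance in which an action has a visible part and a hidden part. The visible part offers two well separated choices of nearly equal value. The hidden part decides between them, while leaving only a weak trace in the demonstrations.

Only the direction of the weight matters, so in §5 and §6 we take it to be standard Gaussian. Let $d=n+1+m$, and write the weight as $(v,x)$ with $v=(z,\omega)\in\mathbb R^n\times\mathbb R$ and $x\in\mathbb R^m$.

**Lemma 5.1.** Let $n$ be large and let $J\ge1$ be an integer. There are compact sets $P_0,P_1\subset\frac34B^{n+1}$, and a set $\Omega$ of Gaussian measure at least $1/20$, with the following property. Each $v\in\Omega$ has a unique maximizer $p_b$ on $P_b$, and

$$|p_0-p_1|\ge\frac1{4J},\qquad |v^\top(p_0-p_1)|\le\frac8{J^2\sqrt n}.$$

*Proof.* Let $f(t)$ be the probability that a coordinate of a uniform unit vector in $\mathbb R^n$ exceeds $t$. That coordinate has density proportional to $(1-t^2)^{(n-3)/2}$. For $t\ge1/2$ we have $1-(t+8/n)^2\le(1-8/n)(1-t^2)$. Hence $f(1/2+8/n)\le f(1/2)/50$ for large $n$.

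Choose a set $\mathcal C$ of $\lceil1/f(1/2)\rceil$ random unit vectors. For some such choice, $\max_{p\in\mathcal C}p^\top z\ge|z|/2$ holds with probability at least $0.63$. By a union bound, this maximum exceeds $(1/2+8/n)|z|$ with probability at most $0.04$.

Let $\Omega$ be the set where the maximum lies between these two levels, $|z|\le2\sqrt n$, and $\omega\in[1,2]$. The three conditions are independent, so $\Omega$ has measure at least $0.59\cdot0.75\cdot0.135>1/20$. Define

$$P_b=\Big\{\tfrac12\big(qp+(1-q)o,\ -8q^2/\sqrt n\big):\ p\in\mathcal C,\ |o|\le\tfrac12,\ q=\tfrac jJ,\ 0\le j\le J,\ j\equiv b \bmod 2\Big\}.$$

Remove from $\Omega$ the null set where a maximizer on $\mathcal C$, $P_0$ or $P_1$ is not unique.

For $v\in\Omega$, put $\Delta=\max_{p\in\mathcal C}p^\top z-|z|/2\in[0,16/\sqrt n]$. The best value for a given $q$ is

$$\tfrac12\big(|z|/2+q\Delta-8\omega q^2/\sqrt n\big).$$

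The vertex of this parabola lies in $[0,1]$, and each of the two grids has a point within $1/J$ of it. This gives the second inequality.

Both maximizers use the same $p\in\mathcal C$ and the same $o=z/(2|z|)$. Their values of $q$ differ by at least $1/J$, and $|p-o|\ge1/2$. This gives the first inequality. ∎

For the hidden part, fix $\beta,\lambda>0$ such that

$$\lambda(2\sqrt m+3\beta)\le\tfrac12 . \tag{5.1}$$

Set

$$J=\Big\lceil\big(16\beta/(\lambda\sqrt{nm})\big)^{1/2}\Big\rceil,\qquad \delta=\frac1{32}\min\Big\{1,\big(\lambda\sqrt{nm}/\beta\big)^{1/2}\Big\}\le\frac1{4J}. \tag{5.2}$$

**Definition 5.2.** A *cloud* is a Poisson process of points $(g,t)\in\mathbb R^m\times\mathbb R$ with intensity $\mathcal N(0,I_m)(dg)\otimes\exp(-t)\,dt$. A point is *kept* if $|g|\le2\sqrt m+\beta$ and $|t|\le\beta^2$. A state $s$ is a pair of independent clouds, indexed by $b\in\{0,1\}$, and

$$A(s)=\bigcup_{b}P_b\times V_b,\qquad V_b=\bigcup_{(g,t)\text{ kept in cloud }b}\lambda\big(g+(\beta+t/\beta)B^m\big).$$

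If no point of cloud $b$ is kept, we put $V_b=\{0\}$.

Almost surely only finitely many points are kept. So $A(s)$ is compact, and it lies in $B^d$ by (5.1).

For a unit vector $e\in\mathbb R^m$, let $\Pi_e$ be the projection onto $e^\perp$, and define the *score*

$$S_e(g,t)=\beta g^\top e+t-\beta^2/2 .$$

On the ball belonging to $(g,t)$, the weight $x=|x|e$ is maximized at

$$\lambda\big(\Pi_eg+(3\beta/2+S_e(g,t)/\beta)\,e\big). \tag{5.3}$$

The solver takes the kept point of highest score in each cloud, pairs (5.3) with a maximizer on $P_b$, and returns the better of the two actions. Ties are broken lexicographically, and between the two actions in favor of $b=0$. For $x=0$, it uses a fixed $e$.

In the coordinates $(g,S_e)$, the intensity is $\mathcal N(\beta e,I_m)(dg)\otimes\exp(-S)\,dS$. Call the point of highest score the *leader* at $e$. Its score $T$ is standard Gumbel, and its position is $g=\beta e+\gamma$ with $\gamma\sim\mathcal N(0,I_m)$ independent of $T$. Since $t=T-\beta^2/2-\beta\gamma^\top e$, a point with these coordinates is kept whenever

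$$|\gamma|\le2\sqrt m,\qquad|\gamma^\top e|\le\beta/4,\qquad|T|\le\beta^2/4 . \tag{5.4}$$

For the leader, (5.4) fails with probability at most $\exp(-m/2)+4\exp(-\beta^2/32)$.

From now on we condition on $v$ and $|x|$, and assume that $v\in\Omega$ and $|x|\ge\sqrt m/2$. This event has probability at least $1/40$, so conditioning costs a constant factor in the lower bounds. The direction $e=x/|x|$ remains uniform. We write $a_e(s)$ for the expert's action.

**Lemma 5.3.** Let $d\ge200$ and $0<\eta\le1$. Assume that

$$\zeta:=\exp(-m/2)+5\exp(-\beta^2\eta^2/32)\le1/d .$$

Let $s,s'$ be independent states.

1. If $|e-e'|\ge\eta$, the laws of $(a_e(s),a_{e'}(s))$ and $(a_e(s),a_{e'}(s'))$ are within $8\zeta$ in total variation.
2. If $|e-e'|\ge\eta$, then $\mathbb P(|a_e(s)-a_{e'}(s)|\ge\delta)\ge1/4$.
3. If $f$ is 1-Lipschitz, then $e\mapsto\mathbb E_sf(a_e(s))$ is $2\lambda\beta$-Lipschitz.

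*Proof.* (1) Let $U$ be the action formed at $e$ from the leaders of the two clouds restricted to $\{g^\top e>g^\top e'\}$, whether or not they are kept. Form $U'$ at $e'$ from the complementary half-space. By the Poisson property, $U$ and $U'$ are independent.

The leader at $e$ lies outside the first half-space with probability at most $\exp(-\beta^2\eta^2/8)$. Together with (5.4), this gives $\mathbb P(U\ne a_e(s))\le2\zeta$. The same holds for $U'$. Both laws in the statement are therefore within $4\zeta$ of the law of $(U,U')$.

(2) Suppose that both leaders are kept, with scores $T_0,T_1$. The expert chooses $p_1$ exactly when

$$T_1-T_0>\frac{\beta\,v^\top(p_0-p_1)}{\lambda|x|}.$$

By Lemma 5.1 and (5.2), the right-hand side lies in $[-1,1]$. The left-hand side is standard logistic, so the inequality holds with probability between $1/4$ and $3/4$. Thus $a_e(s)$ and $a_{e'}(s')$ have different visible parts with probability at least $3/8-4\zeta$. Now use (1), $|p_0-p_1|\ge\delta$ and $12\zeta\le1/8$.

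(3) Let $O$ be a rotation in a plane containing $e,e'$ that takes $e$ to $e'$. The law of the state is rotation invariant. Hence applying $O$ to the hidden part of $a_e(s)$ gives the law of $a_{e'}(s)$.

This moves the action by $|e-e'|$ times the length of the projection of its hidden part onto the plane. By (5.3), the expected length is at most

$$\lambda(1+3\beta/2+2/\beta)+2\zeta\lambda(2\sqrt m+3\beta)\le2\lambda\beta .$$

Here we used $\mathbb E|T|\le2$, and that $\zeta\le1/200$ forces $\beta\ge10$. ∎

The next lemma says that a critic has nearly the same mean for almost all $e$. We use two standard facts about the unit sphere of $\mathbb R^m$. A cap $\{e':|e'-e|\le\eta\}$ has measure at most $\eta^{m-1}$. An $L$-Lipschitz function differs from its median by more than $t$ on a set of measure at most $2\exp(-cmt^2/L^2)$ [Led01].

**Lemma 5.4.** In the setting of Lemma 5.3, let $\sigma\ge1$, $m\ge d/2$ and $Q\ge2$. Assume that

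$$\zeta\le\frac{\tau^2}{200},\qquad\eta^{m-1}\le\frac{\tau^2}{200Q},\qquad\lambda\beta\le c_1\tau\kappa,$$

where $c_1$ is a small absolute constant. Then each critic $r$ has a *reference value* $\bar r$, independent of $e$, such that

$$\mathbb P_e\big(|\mathbb E[r(s,y)\mid e]-\bar r|>\tau\big)\le\frac1{4Q}.$$

*Proof.* Averaging $r$ over part of the noise gives another critic, so we may assume $\sigma=1$. Subtracting $\mathbb E_\xi r(s,\xi)$ changes the mean by a number independent of $e$. So we may also assume that $r_s=r(s,\cdot)$ has Gaussian mean zero. By the Gaussian Poincaré inequality, $r_s$ has norm at most 1 in $L^2(\mathcal N(0,I_d))$.

Put $L_a(y)=\exp(a^\top y-|a|^2/2)$. In this $L^2$ space,

$$\mathbb E_\xi r_s(a+\xi)=\langle r_s,L_a\rangle,\qquad\langle L_a,L_{a'}\rangle=\exp(a^\top a').$$

With $\bar L_e=\mathbb E_sL_{a_e(s)}$, the mean of the critic is $U(e)+D(e)$, where

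$$U(e)=\mathbb E_s\langle r_s,\bar L_e\rangle,\qquad D(e)=\mathbb E_s\langle r_s,L_{a_e(s)}-\bar L_e\rangle .$$

The function $a\mapsto\mathbb E_s\langle r_s,L_a\rangle$ is 1-Lipschitz. By Lemma 5.3 (3), $U$ is $2c_1\tau\kappa$-Lipschitz. Let $\bar r$ be its median. If $\log Q\ge d$, then $\kappa\le\sqrt2$, and $|U-\bar r|\le\tau/2$ everywhere. Otherwise $\kappa^2\le2d/\log Q$, and concentration gives $\mathbb P(|U-\bar r|>\tau/2)\le1/(8Q)$.

To bound $D$, put

$$\begin{aligned}\chi(e,e')&=\mathbb E_s\langle L_{a_e(s)}-\bar L_e,\ L_{a_{e'}(s)}-\bar L_{e'}\rangle\\&=\mathbb E\exp\big(a_e(s)^\top a_{e'}(s)\big)-\mathbb E\exp\big(a_e(s)^\top a_{e'}(s')\big).\end{aligned}$$

The exponentials lie in $[0,3]$, so $|\chi|\le3$. By Lemma 5.3 (1), $|\chi|\le24\zeta\le\tau^2/8$ when $|e-e'|\ge\eta$.

Let $Z=\{e:|D(e)|>\tau/2\}$ have measure $p$. Apply the Cauchy–Schwarz inequality to $\int_Z\operatorname{sign}(D)\,D$. This gives

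$$\frac{p^2\tau^2}4\le\int_Z\int_Z|\chi|\le\frac{p^2\tau^2}8+3p\,\eta^{m-1}.$$

Hence $p\le24\eta^{m-1}/\tau^2\le1/(8Q)$. ∎

**Theorem 5.5.** Let $\sigma\ge1$, $0<\tau\le1$ and $\ell=\log(d/\tau)$. Assume that $d\ge C\max\{1,\ell\}$ and $Q\ge d^2$. Then

$$c\,\ell^{-3/4}\,\Psi(d,\tau,Q)\ \le\ \mathcal E(d,\tau,Q)\ \le\ C\,\Psi(d,\tau,Q).$$

*Proof.* The upper bound is Theorem 4.5.

First let $A(s)$ consist of two opposite vectors of length $\tau$. The oracle can answer as if the action were zero, so $\mathcal E\ge\tau$. If $Q>(d/\tau)^d$, then $\Psi\le3\tau$ and we are done. We may therefore assume $\log Q\le d\ell$, and it remains to obtain the second term of $\Psi$.

Take $n=\lfloor d/\ell\rfloor$ and $m=d-1-n\ge d/2$, and set

$$\eta=\tfrac12Q^{-1/(m-1)},\qquad\beta=\frac{10\sqrt\ell}\eta,\qquad\Lambda=\min\Big\{\tau\kappa,\frac1{d\eta^2}\Big\},\qquad\lambda=\frac{c_1\Lambda}\beta .$$

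Since $(\frac1{m-1}-\frac1d)\log Q\le\ell(n+2)/(m-1)\le C$, we have $\eta\ge cQ^{-1/d}$.

We check the hypotheses. If $\log Q\ge d$, then $\tau\kappa\le\sqrt2$, and otherwise $\eta\ge c$. In both cases $\Lambda\le2$. Thus $\lambda\beta\le2c_1$ and $\lambda\sqrt m\le c_1\Lambda\eta\sqrt d\le c_1\sqrt\Lambda$. This gives (5.1) for small $c_1$. From $d\ge C\ell$ we get $\zeta\le6(\tau/d)^3$ and $\eta^{m-1}=2^{1-m}/Q\le\tau^2/(200Q)$. So Lemmas 5.3 and 5.4 apply.

Let the oracle return the reference value whenever it is valid, and the exact mean otherwise. Fix the learner's randomness. When it receives reference values only, the learner submits at most $Q$ critics and returns a policy $\bar\pi$, none of which depends on $e$. By Lemma 5.4, the actual run coincides with this run on a set of $e$ of measure at least $3/4$.

By Lemma 5.3 (2), $W(a_e,a_{e'})\ge\delta/4$ whenever $|e-e'|\ge\eta$. Hence $\{e:W(\bar\pi,a_e)<\delta/8\}$ has diameter at most $\eta$, and measure at most $\eta^{m-1}\le1/4$. The error is therefore at least $\delta/8$ with conditional probability at least $1/2$. So $\mathcal E\ge c\delta$.

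Finally,

$$\frac{\lambda\sqrt{nm}}\beta\ \ge\ c\,\ell^{-3/2}\Lambda d\eta^2\ \ge\ c\,\ell^{-3/2}\min\{d\tau\kappa\,Q^{-2/d},1\}.$$

By (5.2), this is the required bound. ∎

**Remark 5.6.** Noise does not affect critics of the form $\theta(s)^\top a$, and Theorem 4.5 uses no others. For learners restricted to such critics, Theorem 5.5 therefore also holds with exact demonstrations, that is, with $\sigma=0$.

## 6 A proof of optimality among black-box learners

We now let the learner read the demonstrations in any way, and count solver calls instead.

**Definition 6.1.** A *black-box learner* knows the distribution of the states, but not the sets $A(s)$. It receives $N$ independent demonstrations and a fresh test state $s$. It calls the solver adaptively at most $Q$ times, at any weights and states, and returns $\hat a\in\mathbb R^d$. Its error is $\mathbb E|\hat a-a(\phi_0,s)|$.

**Theorem 6.2.** Let $d\ge C$, $\sigma\ge1$ and $\max\{d,N\}\le Q\le\exp(cd)$. For every black-box learner, there is an instance on which its error is at least

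$$c\,\min\Big\{1,\Big(\frac{\sigma^2d^3}{N\log^2Q}\Big)^{1/4}\Big\}.$$

Proposition 4.3 matches this within a factor $C\sqrt{\log Q}$, using $N$ calls. With unlimited calls, the error falls to (4.1).

*Proof.* We use the construction of §5 with $n=\lfloor d/2\rfloor$, $m=d-1-n$ and

$$\beta=C_1\sqrt{\log Q},\qquad\lambda=\min\Big\{\frac{\sigma\sqrt m}{100\beta\sqrt N},\ \frac1{10\sqrt m}\Big\},\qquad M=\frac{\beta^2}{20}.$$

Here $C_1$ is a large constant. We take the constant in $Q\le\exp(cd)$ so small that $\beta^2\le m/100$. Then (5.1) holds, Lemma 5.3 applies with $\eta=1$, and $\delta$ is at least a constant times the claimed bound. Below, $o(1)$ refers to $d\to\infty$ and is uniform in the other parameters.

Let the states be $Q^3$ equally likely labels, each carrying an independent pair of clouds. It suffices to bound the error on average over this random instance. With probability $1-o(1)$, the training and test labels are distinct. Fix such labels and the learner's randomness. Condition on $v$ and $|x|$ as in §5.

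*Step 1: a simulated run.* Draw *reference clouds* for all labels, independently of $e$. At labels outside the training set, these are the actual clouds.

For each of the $2N$ training clouds $i$, draw an independent leader with Gumbel score $T_i$ and position $\beta e+\gamma_i$. The actual cloud consists of this leader and the reference points with $S_e<T_i$. Given its leader, the rest of a Poisson process is Poisson below the leader's score. So the actual clouds have the correct law.

With probability $1-o(1)$, all $|T_i|\le M$. Fix such values. By (5.4), all these leaders are kept with probability $1-o(1)$. In that case the scores determine which cloud $i$ each demonstration uses, and the hidden part of that demonstration is

$$Y_i=\lambda(\Pi_e\gamma_i+t_ie)+\sigma\xi_i,\qquad t_i=3\beta/2+T_i/\beta\in[0,2\beta].$$

Define $Y_i$ by this formula for all $2N$ clouds, with independent noises, and let $Y=(Y_i)$.

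In the *simulated run*, the demonstrations are formed from $Y$, and the solver answers from the reference clouds. This run is a function of the data $\mathcal D$ consisting of $Y$, the reference clouds and the visible noise. The last two are independent of $(e,Y,(\gamma_i))$.

*Step 2: the simulated run cannot locate $e$.* Put $\nu=\lambda^2/(\sigma^2+\lambda^2)$. Given $e$,

$$Y_i\sim\mathcal N\big(\lambda t_ie,\ (\sigma^2+\lambda^2)I-\lambda^2ee^\top\big).$$

Under $\mathcal N(0,(\sigma^2+\lambda^2)I)$, its likelihood ratio has second moment

$$(1-\nu^2)^{-1/2}\exp\big(\nu t_i^2/(1+\nu)\big)\le\exp(5\nu\beta^2).$$

The product over all $i$ is at most $\exp(m/1000)$.

For a unit vector $w$ independent of $e$, we have $\mathbb P(e^\top w>1/5)\le\exp(-m/50)$ [Bal97, Lemma 2.2]. By the Cauchy–Schwarz inequality, every unit vector $w$ computed from $\mathcal D$ and fresh randomness satisfies

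$$\mathbb P(e^\top w>1/5)\le\exp(-m/200)\le\exp(-\beta^2/2). \tag{6.1}$$

In particular, (6.1) holds for $w=e'$, a copy of $e$ that is conditionally independent given $Y$.

*Step 3: the two runs agree.* Fix a training cloud $i$ and the position of a call in the simulated run. Let $w$ be the hidden direction of that call. Let $p$ be the kept point of reference cloud $i$ with the highest score $S_w$. We bound three events.

(a) *The point $p$ does not exist, or $S_w(p)<-M$.* For a fixed direction, (5.4) shows that kept points with score in $[1-M,0]$ have total intensity at least $(\exp(M-1)-1)/2$. Scores of kept points are $m$-Lipschitz in the direction. Using a $1/m$-net of directions, we bound the probability by

$$(1+2m)^m\exp\big(-(\exp(M-1)-1)/2\big)\le\exp(-\beta^2),$$

since $\exp(M)\ge d^{10}$.

(b) *$S_e(p)\ge-M$.* For any point $q$, put $\varpi(q)=\mathbb P(S_e(q)\ge-M\mid Y)$. The point $p$ is determined by $\mathcal D$. So the probability of (b) is at most $(\mathbb E\sum_q\varpi(q)^2)^{1/2}$, where $q$ runs over the reference cloud.

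The set $\{(S_e+S_{e'})/2\ge-M\}$ has intensity $\exp(M-\beta^2|e-e'|^2/8)$. The reference cloud is independent of $Y$. Hence, by (6.1),

$$\mathbb E\sum_q\varpi(q)^2\le\mathbb E\exp\big(M-\beta^2|e-e'|^2/8\big)\le\exp(M-\beta^2/5)+\exp(M-\beta^2/2).$$

(c) *The leader of cloud $i$ has $S_w\ge-M$.* If $e^\top w\le1/5$, this score equals

$$T_i+\beta(\beta e+\gamma_i)^\top(w-e)\le M-0.8\beta^2+\beta\big(w^\top\Pi_e\gamma_i+2|e^\top\gamma_i|\big).$$

So (c) then requires $w^\top\Pi_e\gamma_i+2|e^\top\gamma_i|\ge0.7\beta$.

The variable $e^\top\gamma_i$ is standard Gaussian. Given $(e,\mathcal D)$, the vector $\Pi_e\gamma_i$ is Gaussian with covariance at most $I$ and mean $\lambda\Pi_eY_i/(\sigma^2+\lambda^2)$. The squared norm of this mean has law $\nu\chi^2_{m-1}$, and $\nu m\le1/100$. So the mean has norm at most 1, except with probability $\exp(-m/2)$. Gaussian tails and (6.1) now bound the probability of (c) by $C\exp(-c\beta^2)$.

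The constants in these three bounds do not depend on $C_1$. A union bound over at most $2Q^2$ pairs of a cloud and a call shows that, with probability $1-o(1)$, none of the events occurs. In that case $p$ belongs to the actual cloud, because $S_e(p)<-M\le T_i$. It also beats the leader in direction $w$. By induction on the calls, the actual run equals the simulated run.

*Step 4: the test state.* The clouds of the test state are independent of $(e,e')$. By (6.1) and Lemma 5.3 (2),

$$\mathbb P\big(|a_e(s)-a_{e'}(s)|\ge\delta\big)\ge1/4-o(1).$$

The simulated output $\hat a$ is a function of $\mathcal D$, and $(\mathcal D,e)$ has the same law as $(\mathcal D,e')$. Hence $\mathbb P(|\hat a-a_e(s)|\ge\delta/2)\ge1/8-o(1)$. By Step 3, the same holds for the actual output. Its error is therefore at least $c\delta$. ∎

## 7 Examples

**Example 7.1 (weights on the simplex).** For mixed integer linear programming, [KE23a] takes $\Phi$ to be the probability simplex. Let $\phi_0$ be uniform on it. Multiplying by an independent scalar of mean $d$ gives a vector $g$ of independent standard exponential variables.

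Use $H$ and $\Delta$ from the proof of Proposition 4.1, and let $\mathbf e_i$ be the standard basis. For $t>0$,

$$t\|\Delta\|_\infty\le-g^\top\Delta+\sum_i\big[H(g+t\mathbf e_i)+H(g-t\mathbf e_i)-2H(g)\big].$$

Indeed, all brackets are nonnegative. For a largest coordinate of $\Delta$, test one of the two shifted weights with $a(\psi,s)$ and the other with $a(\phi_0,s)$.

Since $H$ is convex and 1-Lipschitz, the $i$-th bracket has integral at most $2t^2$ along the $i$-th coordinate. The exponential density is at most 1, so the bracket has mean at most $2t^2$. Averaging over $s$ and optimizing over $t$ gives

$$\mathbb E\,W(\pi_\psi,\pi_{\phi_0})\le\sqrt{8d^3\,\mathbb E\operatorname{Reg}(\psi)}.$$

Thus the upper bounds of §4 hold on the simplex with an extra factor $Cd$. We do not claim that this factor is optimal.

**Example 7.2 (worst-case weights).** For worst-case $\phi_0$, imitation is impossible already when $d=3$.

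Let $s$ be uniform on $\{1,\dots,k\}$. Choose distinct numbers $t_j\in[0,1]$ for $j\in\{0,1\}^k$, with minimal spacing $\Delta$. For small $\eta>0$, put

$$\phi_j=(1,t_j,\eta t_j^2),\qquad v_j=\tfrac12\big(\eta(\Delta^2/2-t_j^2),\ 2\eta t_j,\ -1\big),\qquad A(s)=\{0\}\cup\{v_j:j_s=1\}.$$

Then $\phi_i^\top v_j=\frac\eta2(\Delta^2/2-(t_i-t_j)^2)$, which is positive for $i=j$ and negative otherwise. So the expert with weight $\phi_j$ chooses $j_sv_j$, which is within $2\eta$ of $(0,0,-j_s/2)$.

Let $j$ be uniform and $\eta\le\tau/4$. By Hoeffding's inequality, the mean of each critic is within $\tau$ of a value independent of $j$, except with probability $2\exp(-ck\tau^2)$. Given $\tau$ and $Q$, take $k$ large and $\eta$ small, and answer as in Theorem 5.5. Every learner then has expected error at least $1/5$.

## 8 Related work

### Imitation and inverse optimization

For exact demonstrations and a lexicographic solver, [KE23b] shows that a vanishing subgradient implies imitation. Kitaoka [Kit24] proves finite termination for mixed integer linear programs and almost every weight, and [Kit26] makes the bound explicit for integer programs. Fatemi et al. [FMSM26] obtain the optimal rate $d/N$ for predicting exact actions. These guarantees use the exact optimality of the observed actions.

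The additive noise model is that of Aswani, Shen and Siddiq [ASS18]. They prove consistency and NP-hardness for least squares, for a different class of forward problems. Li et al. [LWCM25] bound the decision error of a Fenchel–Young estimator, with explicit rates for ball constraints. They note that it is unknown whether minimizing the suboptimality loss controls this error. Proposition 4.3 gives such control for a random subgradient iterate and a random weight, on every compact feasible set.

For $\rho=0$, the computation in Lemma 4.2 is the regret analysis of Bärmann et al. [BMPS18]. Proposition 4.1 is in the spirit of the winner-gap bounds of smoothed analysis [BV06].

### Linear and nonlinear critics

Abbeel and Ng [AN04] showed that matching mean features controls regret. Bai, Ma and Risteski [BMR19] studied when a restricted class of critics controls the Wasserstein distance within a class of generators. Theorem 5.5 determines, for generators given by a solver, the best control available from any adaptive choice of critics.

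Several of our tools are borrowed. The quadratic gain from a net of targets is the mechanism behind the polytope approximations of Dudley [Dud74] and of Bronshtein and Ivanov [BI75]. The knockout comes from Mahalanabis and Štefankovič [MS08]. The bound on $D$ in Lemma 5.4 is the correlation method for statistical queries [FGR+17]. The cloud is a max-stable process of Brown–Resnick type [BR77].

## 9 Conclusion

We determined the optimal Wasserstein imitation error as a function of the number of objectives, the number of critics and their accuracy, up to a factor $\log^{3/4}(d/\tau)$. Linear critics lose a polynomial factor, but recovering it requires exponentially many critics. WIRL is also optimal, up to a logarithmic factor, among black-box learners with polynomially many solver calls.

Some questions remain. Our lower bounds concern query models and assume $\sigma\ge1$, apart from Remark 5.6. With little noise, general Lipschitz critics may improve the dependence on $d$. We also do not know whether the factor $\log^2Q$ in Theorem 6.2 can be attained by an algorithm.

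## References

[AN04] P. Abbeel and A. Y. Ng, *Apprenticeship learning via inverse reinforcement learning*, ICML, 2004.

[ASS18] A. Aswani, Z.-J. M. Shen, and A. Siddiq, *Inverse optimization with noisy data*, Operations Research 66 (2018).

[Bal97] K. Ball, *An elementary introduction to modern convex geometry*, Flavors of Geometry, 1997.

[BI75] E. M. Bronshtein and L. D. Ivanov, *The approximation of convex sets by polyhedra*, Siberian Math. J. 16 (1975).

[BMPS18] A. Bärmann, A. Martin, S. Pokutta, and O. Schneider, *An online-learning approach to inverse optimization*, arXiv, 2018.

[BMR19] Y. Bai, T. Ma, and A. Risteski, *Approximability of discriminators implies diversity in GANs*, ICLR, 2019.

[BR77] B. M. Brown and S. I. Resnick, *Extreme values of independent stochastic processes*, J. Appl. Probab. 14 (1977).

[BV06] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput. 35 (2006).

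[Dud74] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory 10 (1974).

[FGR+17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao, *Statistical algorithms and a lower bound for detecting planted cliques*, J. ACM 64 (2017).

[FMSM26] P. Fatemi, H. Maskan, S. Sra, and P. Mohajerin Esfahani, *Tight generalization bounds for noiseless inverse optimization*, arXiv:2605.08866.

[KE23a] A. Kitaoka and R. Eto, *A proof of convergence of inverse reinforcement learning for multi-objective optimization*, arXiv, 2023.

[KE23b] A. Kitaoka and R. Eto, *A proof of imitation of Wasserstein inverse reinforcement learning for multi-objective optimization*, arXiv, 2023.

[Kea98] M. Kearns, *Efficient noise-tolerant learning from statistical queries*, J. ACM 45 (1998).

[Kit24] A. Kitaoka, *Exact solution to data-driven inverse optimization of MILPs in finite time via gradient-based methods*, arXiv:2405.14273.

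[Kit26] A. Kitaoka, *Explicit iteration complexity of exact data-driven inverse optimization for integer linear programs*, arXiv:2607.22263.

[Led01] M. Ledoux, *The concentration of measure phenomenon*, American Mathematical Society, 2001.

[LWCM25] Z. Li, Y. Wu, J. Chen, and X. Mao, *A Fenchel-Young loss approach to data-driven inverse optimization*, arXiv:2502.16120.

[MS08] S. Mahalanabis and D. Štefankovič, *Density estimation in linear time*, COLT, 2008.
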